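# Optimal and Robust Manifold Reconstruction from Landmark Distances via Local Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold learning methods often avoid measuring all pairwise distances and rely on distances to a few landmarks. These landmarks may be confined to a small region, and the measurements may contain both noise and outliers. We determine how accurately the geodesic distances of an unknown closed Riemannian manifold of bounded geometry can be recovered from such data. Our algorithm builds local charts by robust regression, refines them by solving a linearized rigidity problem with a decreasing clipping threshold, and glues them by shortest paths. At noise level $\varepsilon$, it recovers every distance in an $\varepsilon^{2/3}$-dense sample of $n$ points with error $O(\varepsilon^{2/3})$. It needs only $O(\log n)$ random landmarks, and an adversary may replace a constant fraction of the measurements at every point. We also show that the exponent $2/3$ is optimal, even without outliers. The previous guarantee for this problem was $O(\varepsilon^{1/8})$, with polynomially many landmarks and no outliers.

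## 1 Introduction

Recovering geometry from distances is a basic task in nonlinear dimensionality reduction [TSL00], network positioning [KSW09] and travel-time imaging [KKL07]. In these applications, distances are often measured only to a set of landmarks, such as reference items, beacons or seismic stations.

Let $M$ be an unknown Riemannian manifold with geodesic distance $\rho$. Let $x_1,\dots,x_n$ be a sample that fills $M$, and let $z_1,\dots,z_m$ be landmarks, all at unknown positions. We observe
$$
Y_{ik}=\rho(x_i,z_k)+N_{ik}+S_{ik},\qquad |N_{ik}|\le\varepsilon, \tag{1}
$$
where the errors $S_{ik}$ are arbitrary in size but sparse in every row. The goal is to estimate $\rho(x_i,x_j)$ for all $i,j$.

Without the sparse term, this is the manifold learning problem of Fefferman, Ivanov, Lassas, Lu and Narayanan [FIL+21, Section 2.3.3]. They proved that landmarks filling one small ball determine all distances up to $O(\varepsilon^{1/8})$. The difficulty is that most geodesics do not point toward any landmark, so their lengths cannot be read from the data. In addition, distance functions are not smooth at the cut locus, and the distance matrix of a curved space need not have low rank. We ask for the optimal accuracy, and whether it can be attained efficiently in the presence of outliers.

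### 1.1 Our approach

Put $\delta=\varepsilon^{1/3}$ and consider a ball of radius about $\delta$ around a sample point $x$. Let $u_k$ be the direction from $x$ to $z_k$. For most landmarks,
$$
\rho(\exp_x v,z_k)=\rho(x,z_k)-\langle v,u_k\rangle+O(\delta^2).
$$
The centered local block of $Y$ is therefore a rank-$d$ matrix plus small noise and sparse errors, where $d=\dim M$. We count landmarks near the cut locus among the sparse errors. Robust regression then gives local coordinates with error $O(\delta^2)$.

This accuracy is not sufficient, because a long path crosses about $1/\delta$ charts. We gain one more order from pairs of points that line up with a landmark. For such a pair, the difference of the two measurements equals the distance between the points up to $O(\delta^3)$. These pairs form a bar framework, and we prove that it is uniformly rigid even when the bars have few directions, all inside a narrow cone.

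We solve the rigidity equations by preconditioned steps on residuals that are clipped at a geometrically decreasing level. This iteration, and the entrywise induction that analyzes it, are adapted from robust PCA [DTMC22, CLY21, NNS+14]. In our setting the adversary can corrupt every bar at some points, so the induction is carried out on a large core of the framework.

**Theoretical guarantees.** For fixed dimension the algorithm runs in polynomial time and has maximum error $O(\varepsilon^{2/3})$. The tolerated fraction of outliers does not depend on $n$ or $\varepsilon$. No derivatives of the curvature are assumed bounded. A matching lower bound holds for localized landmarks without outliers. It also holds for a complete distance matrix with any fixed positive fraction of outliers.

**Comparisons to prior art.** To our knowledge, the best previous exponent for this problem is that of [FIL+21, Theorem 1.2(1)], which concerns the same class of manifolds.

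| | [FIL+21] | This paper |
|---|---|---|
| Error | $O(\varepsilon^{1/8})$ | $\Theta(\varepsilon^{2/3})$ |
| Resolution of the sample | $\varepsilon$ | $\varepsilon^{2/3}$ |
| Landmarks | an $\varepsilon$-net of a ball | the same, or $O(\log n)$ random points |
| Outliers | none | a constant fraction per row, for landmarks as in Definition 2 |

Fefferman, Marty and Ren [FMR25] treat observer regions under independent random noise. They assume that every distance $\rho(x,y)$ equals $|\rho(x,z)-\rho(y,z)|$ for some observer $z$. This visibility condition generally fails for a small ball, and we do not use it.

### 1.2 Related works

**Reconstruction of Riemannian manifolds.** Stability of distance representations is studied in [KKL07, Iva20]. The scale $\varepsilon^{1/3}$, at which curvature and noise balance, appears in the geometric Whitney problem [FIK+20], where short distances are observed directly. Independent random noise is treated in [FILN19, FMR25, HJM26]. Our test for proximity is a median version of the $L^2$ embedding in [FILN19]. Our use of extendable geodesics follows [FIL+21].

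**Landmarks and outliers.** Landmark Isomap [ST02] and its perturbation analysis [AJP20] aim at Euclidean configurations. Triangulation from beacons [KSW09] applies to doubling metrics but gives up a fraction of the pairs. The sensitivity of shortest paths to false edges was pointed out in [BS02], and metric repair [GS18] restores the triangle inequality in damaged data.

**Tools.** Lemma 7 is a nonlocal Korn inequality. Such inequalities, and compactness proofs of them, are known in peridynamics [MD14]. We need one that is uniform over finite sets of directions. We also use an exchange argument of the type behind Mather's shortening lemma [Vil09, Chapter 8] and a pruning argument from fault-tolerant networks [Upf94].

### 1.3 Notation and geometric preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $P_u$ for the projection orthogonal to a unit vector $u$. The map $\operatorname{clip}_\zeta$ projects $\mathbb R$ onto $[-\zeta,\zeta]$. Geodesics have unit speed, and $\log_p$ is the local inverse of $\exp_p$.

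The letters $c,C,C_0,C_1$ denote positive *basic constants*, which depend only on the parameters $d,\Lambda,\kappa$ of Section 2.1. A subscript such as $\tau$ or $s$ marks an additional dependence. We fix a small power of two $\gamma$ after the basic constants. Constants in $O(\cdot)$ may depend on $\gamma$, and $\delta$ is small in terms of all of them.

For the manifolds of Definition 1, put $r_0=1/(10\Lambda)$. The following facts are standard consequences of Rauch comparison, Hessian comparison, Toponogov's hinge theorem and the Jacobi equation [Pet16].

- **(G1)** If $\|v\|,\|v'\|\le r\le r_0$, then $\big|\rho(\exp_pv,\exp_pv')-\|v-v'\|\big|\le\Lambda^2r^2\|v-v'\|$.
- **(G2)** If $\|u\|=1$, $r\le r_0$ and $\|v\|\le r/2$, then $|\rho(\exp_pv,\exp_p(ru))-r+\langle v,u\rangle|\le C\|v\|^2/r$.
- **(G3)** Suppose shortest paths from $y$ to $z$ and from $z$ to $w$ have length at least $\tau$, with velocities $v$ and $\omega$ at $z$. Then $\rho(y,w)\le\rho(y,z)+\rho(z,w)-c_\tau\|v-\omega\|^2$.
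- **(G4)** The map $\exp_p$ is $C$-Lipschitz on $\{\|v\|\le2\Lambda\}$. A ball of radius $r$ has volume at most $Cr^d$, and at least $cr^d$ if $r\le1$.

## 2 Main results

### 2.1 Problem formulation

**Definition 1 (Bounded geometry).** For $d\ge2$ and $\Lambda\ge1$, let $\mathcal M(d,\Lambda)$ be the class of closed connected Riemannian $d$-manifolds with diameter at most $\Lambda$, injectivity radius at least $1/\Lambda$, and sectional curvatures in $[-\Lambda^2,\Lambda^2]$.

The landmarks may occupy a small part of $M$, but they must not concentrate on a set of negligible volume.

**Definition 2 (Landmarks).** The landmarks are $\kappa$-spread if one of the following holds.

- **(L1)** Every ball of radius $\delta$ contains at most $\kappa\delta^dm$ landmarks.
- **(L2)** They are i.i.d., independent of the sample, with density at most $\kappa$ with respect to volume.

**Definition 3 (Corruptions).** The matrix $Y$ is $(\varepsilon,\alpha)$-accurate if each row has at most $\alpha m$ entries with $|Y_{ik}-\rho(x_i,z_k)|>\varepsilon$. The other entries are called clean.

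All errors may depend on the manifold, the sample and the landmarks. There is no restriction on the columns.

### 2.2 Proposed algorithm

The algorithm uses constants $A,B,C_1,L,R,\gamma$ that depend only on $d,\Lambda,\kappa$ and are chosen in the proofs.

**Clipped regression.** Given features $\phi_k$, responses $y_k$ and a noise bound $\nu$, start from $\theta_0=0$ and iterate
$$
\theta_{t+1}=\theta_t+\Big(\sum_k\phi_k\phi_k^\top\Big)^{-1}\sum_k\phi_k\operatorname{clip}_{2L\zeta_t}\big(y_k-\langle\phi_k,\theta_t\rangle\big),\qquad\zeta_t=2^{-t}L, \tag{2}
$$
until $\zeta_t<4L^2\nu$. Every regression below means (2). In each use, $\nu$ is a constant multiple of $\delta$ or $\delta^2$ supplied by the analysis.

**Thinning.** Put $\eta=A\delta$ and $D_{ij}=\operatorname{median}_k|Y_{ik}-Y_{jk}|$. Choose a maximal set $\mathcal N\subseteq[n]$ whose distinct elements satisfy $D_{ij}>A\delta^2$.

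**Initial charts.** For a center $i\in\mathcal N$, define
$$
V_i^0=\{a\in\mathcal N:D_{ia}\le3\delta\},\qquad Z_{ak}=\operatorname{clip}_R\big((Y_{ik}-Y_{ak})/\delta\big).
$$

1. Choose $a_1,\dots,a_d\in V_i^0$ to maximize $\lambda_{\min}(\sum_k\phi_k\phi_k^\top)$, where $\phi_k=(Z_{a_1k},\dots,Z_{a_dk})^\top$.
2. Regress the constant $1$ on $\phi_k\phi_k^\top$ in the space of symmetric matrices, obtaining $\widehat G$. Let $\widehat u_k$ be the unit vector along $\widehat G^{1/2}\phi_k$, chosen arbitrarily if $\phi_k=0$.
3. For each $a\in V_i^0$, regress $Z_{ak}$ on $\widehat u_k$, obtaining $q_a\in\mathbb R^d$. Put $V_i=\{a\in V_i^0:q_a\in\mathbb B\}$.

**Refinement.** Write $q_{ab}=q_a-q_b$. The aligned triples and their measurements are
$$
\mathcal T=\{(a,b,k)\in V_i^2\times[m]:\|P_{\widehat u_k}q_{ab}\|\le2C_1\eta\},\qquad
y_{abk}=\frac{(Y_{ak}-Y_{bk})^2}{2\delta^2}-\frac{\|q_{ab}\|^2}{2}.
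$$
For a displacement $w:V_i\to\mathbb R^d$, define
$$
(\mathcal Lw)_a=\frac\eta m\sum_{b,k:\,(a,b,k)\in\mathcal T}\langle w_a-w_b,q_{ab}\rangle q_{ab}.
$$
Starting from $w^0=0$, with $\zeta_t=2^{-t}\eta$, iterate
$$
w^{t+1}=w^t+\mathcal L^\dagger g^t,\qquad
g^t_a=\frac\eta m\sum_{b,k:\,(a,b,k)\in\mathcal T}\operatorname{clip}_{5\zeta_t}\big(y_{abk}-\langle w^t_a-w^t_b,q_{ab}\rangle\big)q_{ab} \tag{3}
$$
until $\zeta_t<\nu/\gamma$. Here $\mathcal L^\dagger$ is the pseudoinverse. The refined coordinates are $\widehat p_a=q_a+w^t_a$. We add the superscript $i$ when the center matters.

**Gluing.** Join $i$ to $j$ if $j\in V_i$ and $\|q^i_j\|\le1/2$. For such an edge, regress each coordinate of $\widehat p^{\,i}_a$ on $(\widehat p^{\,j}_a,1)$ over $a\in V_i\cap V_j$. Let $\widehat t_{ij}$ be the vector of intercepts, and give the edge the length $\delta\|\widehat t_{ij}\|+B\delta^3$.

> **Algorithm 1.** Reconstruction from landmark distances.
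>
> **Input:** $Y,\varepsilon,d,\Lambda,\kappa$.
>
> 1. Compute $\mathcal N$. Assign each $i\in[n]$ to some $\pi(i)\in\mathcal N$ with $D_{i\pi(i)}\le A\delta^2$.
> 2. Compute the initial chart at every center and refine it by (3).
> 3. Compute the edges and their lengths.
>
> **Output:** $\widehat\rho_{ij}$, the length of a shortest path from $\pi(i)$ to $\pi(j)$.

### 2.3 Performance guarantees

**Theorem 1.** For all $d,\Lambda,\kappa$ there are $\alpha_0,\varepsilon_0,C_\star>0$ with the following property. Let $M\in\mathcal M(d,\Lambda)$ and $0<\varepsilon\le\varepsilon_0$. Suppose the sample is $\varepsilon^{2/3}$-dense in $M$ and the landmarks are $\kappa$-spread. Then, for every $(\varepsilon,\alpha_0)$-accurate $Y$, Algorithm 1 returns estimates with
$$
\max_{i,j}|\widehat\rho_{ij}-\rho(x_i,x_j)|\le C_\star\varepsilon^{2/3}.
$$
Under (L1) this is deterministic. Under (L2) it holds with probability at least $1-1/n$ if $m\ge C_\star\log n$. For fixed $d,\Lambda,\kappa$, the number of real arithmetic operations is polynomial in $n$ and $m$.

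The theorem applies under the hypotheses of [FIL+21].

**Corollary 1.** Let $M\in\mathcal M(d,\Lambda)$, and let the landmarks be an $\varepsilon$-net of a set containing a ball of radius $1/\Lambda$. Suppose that row $i$ of $Y$ is within $\varepsilon$, in maximum norm, of the distance vector of a point $x_i$. Suppose also that the distance vector of every point of $M$ is within $\varepsilon$ of some row. For small $\varepsilon$, the points $x_i$ are $O(\varepsilon)$-dense, and all $\rho(x_i,x_j)$ can be computed with error $O(\varepsilon^{2/3})$.

**Theorem 2.** For every $d\ge2$ there are $\Lambda,c>0$ such that each statement below holds for some pair of metrics on the torus $\mathbb T^d$, both in $\mathcal M(d,\Lambda)$, with distances $\rho_0,\rho_1$.

(a) Let $\varepsilon\le c$. There is a common ball $U$ of radius $1/8$ with $|\rho_0-\rho_1|\le\varepsilon$ on $\mathbb T^d\times U$, while $\sup|\rho_0-\rho_1|\ge c\varepsilon^{2/3}$.

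(b) Let $0<\alpha<1$ and $\varepsilon\le c\alpha^2$. On arbitrarily fine regular grids, the two distance matrices differ by more than $\varepsilon$ in at most an $\alpha$ fraction of each row, while some entry differs by at least $c(\alpha\varepsilon)^{2/3}$.

These results have three consequences.

- **Optimal accuracy.** In Theorem 2(a), data from $\rho_0$ with landmarks in $U$ are valid for both manifolds. Every estimator therefore has worst-case error $\Omega(\varepsilon^{2/3})$, however many samples and landmarks it has. Logarithmically many landmarks already attain this order.
- **Repair of complete distance matrices.** Take the sample itself as the landmarks, subject to (L1). Without outliers the data are already accurate to $\varepsilon$. For each fixed $\alpha\in(0,\alpha_0]$ and large enough $\Lambda,\kappa$, the minimax error is $\Theta(\varepsilon^{2/3})$.
- **Consistency.** For noise at most $\varepsilon'$ and an $h$-dense sample, taking $\varepsilon=\max(\varepsilon',h^{3/2})$ gives error $O(\varepsilon'^{\,2/3}+h)$. Outliers alone cause no error floor.

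## 3 Outline of the analysis

We take $\alpha_0=\gamma$ and assume the hypotheses of Theorem 1. The lemmas of this section are proved in Appendices A–E.

**Geometry of the landmarks.** Call $z$ *$\tau$-regular at $x$* if there is a shortest path from $x$ through a point $z'$ to a point $w$ with
$$
\rho(x,z')\ge4\tau,\qquad\rho(z',w)=2\tau,\qquad\rho(z,z')<\delta.
$$
The distance to a regular landmark need not be differentiable near $x$, but it has the two expansions that we need.

**Lemma 1 (Expansions).** Let $\tau\le r_0/2$, and let $z$ be $\tau$-regular at $x$. Let $u$ be the initial velocity of any shortest path from $x$ to $z$, and put $f(v)=\rho(\exp_xv,z)$. If $\delta$ is small in terms of $\tau$, then
$$
|f(v)-f(0)+\langle v,u\rangle|\le C_\tau\|v\|(\|v\|+\delta)\qquad\text{for }\|v\|\le\tau/2. \tag{4}
$$
If $\|v\|,\|v'\|\le2\delta$ and $\|P_u(v-v')\|\le b\delta^2$, then
$$
\big|(f(v)-f(v'))^2-\|v-v'\|^2\big|\le C_{\tau,b}\,\delta^4. \tag{5}
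$$

A probability measure $\mu$ on the unit sphere is *$(C_0,\gamma)$-generic* if
$$
\mu\{u:|u^\top Su|\le t\}\le C_0(\sqrt t+\gamma) \tag{6}
$$
for all $t>0$ and all symmetric $S$ with $\|S\|=1$. In particular, $\mu\{|\langle u,e\rangle|\le s\}\le C_0(s+\gamma)$ for unit vectors $e$. A list of unit vectors is generic if its empirical measure is.

**Lemma 2 (Typical landmarks).** With the probability stated in Theorem 1, the following hold for all sample points $x,y$.

(a) For every power of two $\tau\in[\gamma,r_0/2]$, all but $C\tau m$ landmarks are $\tau$-regular at $x$.

(b) The initial velocities $u_k$ of shortest paths from $x$ to $z_k$ are $(C,\gamma)$-generic.

(c) At least $3m/4$ landmarks satisfy $|\rho(x,z_k)-\rho(y,z_k)|\ge c\rho(x,y)$.

Under (L1), these statements hold for all $x,y\in M$, with no assumption on the sample.

The rest of the argument is deterministic.

**Initialization and local refinement.** Fix a center $i$ and put $p_a=\delta^{-1}\log_{x_i}x_a$.

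**Lemma 3 (Initial charts).** For $A$ large enough, there is an isometric identification of $T_{x_i}M$ with $\mathbb R^d$ such that:

(a) $\|q_a-p_a\|\le\eta/10$ for all $a\in V_i^0$, and $V_i^0$ contains every $a\in\mathcal N$ with $\rho(x_i,x_a)\le2\delta$;

(b) the points $q_a$, $a\in V_i$, are $\eta/2$-separated and $C_1\eta$-dense in $\mathbb B$;

(c) $\widehat u_k=u_k+O(\delta)$ for all but $C\gamma m$ indices, and the $\widehat u_k$ are $(C,\gamma)$-generic.

Moreover, $\rho(x_j,x_{\pi(j)})=O(\delta^2)$ for every $j\in[n]$.

**Lemma 4 (Refined charts).** There are a set $\mathcal X_i\subset V_i$ with $|\mathcal X_i|\le C\gamma|V_i|$, an orthogonal matrix $Q_i$ and a vector $o_i=O(\delta)$ such that
$$
\widehat p_a=Q_i(p_a-o_i)+O(\delta^2)\qquad\text{for }a\in V_i\setminus\mathcal X_i.
$$
Also, $\widehat p_a=q_a+O(\delta)$ for every $a\in V_i$.

**From charts to distances.** The origin of the refined chart corresponds to the point $\widetilde x_i=\exp_{x_i}(\delta o_i)$, which is within $O(\delta^2)$ of $x_i$. All edges at $i$ refer to this same point, so its displacement does not accumulate along a path.

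**Lemma 5 (Gluing).** Every edge satisfies $\delta\|\widehat t_{ij}\|=\rho(\widetilde x_i,\widetilde x_j)+O(\delta^3)$. For $B$ large enough, the graph distance between any $i,j\in\mathcal N$ is $\rho(x_i,x_j)+O(\delta^2)$.

Lemma 5 and the last statement of Lemma 3 give the error bound in Theorem 1. The algorithm examines at most $n^d$ tuples per center. Each iterative solve takes $O(\log(1/\delta))$ steps, and density of the sample forces $n\ge c\delta^{-2d}$. This proves the bound on the running time.

## 4 Conclusions

The optimal exponent for recovering geodesic distances from localized landmarks is $2/3$ in every dimension $d\ge2$. It remains attainable with few landmarks and a constant fraction of adversarial errors. Several questions remain.

- *Breakdown point.* Our $\alpha_0$ is small, and the compactness argument in Lemma 7 makes the constants non-explicit. We have not determined the largest admissible fraction, or whether the factor $\alpha^{2/3}$ in Theorem 2(b) can be matched.
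- *Sparser samples.* We do not know whether the density $\varepsilon^{2/3}$ is necessary.
- *Smoother manifolds.* Our lower bound uses rapidly varying curvature. Bounds on its derivatives may permit a larger exponent.

## A Proof of Lemma 1

In this proof, constants in $O(\cdot)$ depend on $\tau$, and in Step 3 also on $b$. Lemmas 6–9 are stated and proved in Appendix G.

**Step 1: nearby shortest paths stay close.** Let $z',w$ witness regularity. Apply (G2) at $z'$, with radius $\tau$, in both directions along the path from $x$ to $w$. The linear terms cancel, so
$$
\rho(x,z)+\rho(z,w)-\rho(x,w)=O(\delta^2). \tag{7}
$$

Let $y=\exp_xv$ with $s=\|v\|\le\tau/2$. Let $\sigma_0$ be the given shortest path from $x$ to $z$, and let $\sigma$ be any shortest path from $y$ to $z$. Their lengths $\ell_0,\ell$ are at least $3\tau$. Let $\omega$ be the initial velocity of a shortest path from $z$ to $w$, and put
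$$
\bar x=\sigma_0(\tau),\quad\bar y=\sigma(\tau),\quad
\theta_0=\|\dot\sigma_0(\ell_0)-\omega\|,\quad\theta=\|\dot\sigma(\ell)-\omega\|.
$$
By (G3) and (7), $\theta_0=O(\delta)$. Follow both paths backward from $z$. Since $|\ell-\ell_0|\le s$, (G4) gives
$$
\rho(\bar x,\bar y)=O(\theta+\delta+s). \tag{8}
$$
Lemma 8 gives
$$
\Gamma:=\rho(x,\bar y)+\rho(y,\bar x)-2\tau=O\big(s\,\rho(\bar x,\bar y)\big). \tag{9}
$$
The triangle inequality and (G3) give
$$
\rho(x,w)\le\rho(x,\bar y)+\ell-\tau+\rho(z,w)-c_\tau\theta^2,\qquad
\ell\le\rho(y,\bar x)+\ell_0-\tau.
$$
Adding these and using (7)–(9), we obtain
$$
c_\tau\theta^2\le O(\delta^2)+\Gamma=O\big(\delta^2+s(\theta+\delta+s)\big).
$$
Hence $\theta=O(s+\delta)$, and therefore
$$
\rho(\bar x,\bar y)=O(s+\delta),\qquad\Gamma=O(s(s+\delta)). \tag{10}
$$

**Step 2: proof of (4).** The triangle inequality gives
$$
\tau-\rho(x,\bar y)\le\ell-\ell_0\le\rho(y,\bar x)-\tau.
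$$
The two bounds differ by $\Gamma$. By (G2), the upper bound equals $-\langle v,u\rangle+O(s^2)$. Now apply (10).

**Step 3: proof of (5).** Put $y'=\exp_xv'$. After exchanging $v$ and $v'$ if necessary, $t=\langle v'-v,u\rangle$ lies in $[0,4\delta]$. Let $Q:T_xM\to T_yM$ be the isometry of Lemma 9. For $\|e\|\le\delta$ and $p=\exp_x(v+e)$, applying (G2) at $y$ and at $x$ gives
$$
\rho(p,\bar y)-\rho(y,\bar y)=-\langle Qe,\dot\sigma(0)\rangle+O(\delta^2),\qquad
\rho(p,\bar x)-\rho(y,\bar x)=-\langle e,u\rangle+O(\delta^2).
$$
The left sides differ by $O(\delta^2)$, by Lemma 8 and (10). As $e$ is arbitrary, $\dot\sigma(0)=Qu+O(\delta)$. Consequently,
$$
\log_yy'=Q(v'-v)+O(\delta^3)=t\dot\sigma(0)+O(\delta^2).
$$
Thus $\rho(y',\sigma(t))\le b'\delta^2$ for some $b'=O(1)$.

Suppose $t\ge2b'\delta^2$. Apply (G2) at $\sigma(t)$, with radius $t$, in both directions along $\sigma$. This gives $\rho(y,y')+\rho(y',\sigma(2t))\le2t+O(\delta^4/t)$, and hence
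$$
0\le\rho(y,y')-\big(f(v)-f(v')\big)\le O(\delta^4/t).
$$
Since $|f(v)-f(v')|\le\rho(y,y')\le2t$, the squares of these two quantities differ by $O(\delta^4)$. If $t<2b'\delta^2$, both squares are themselves $O(\delta^4)$. Finally, (G1) gives $\rho(y,y')^2=\|v-v'\|^2+O(\delta^4)$. ∎

## B Proof of Lemma 2

**Step 1: from volumes to counts.** We will use the bound
$$
\frac1m\#\{k:B(z_k,\delta)\subseteq E\}\le C\operatorname{vol}(E)+\gamma, \tag{11}
$$
where $B(z,\delta)$ is the open ball. Under (L1), integrate the inequality $\sum_k\mathbf 1_{B(z_k,\delta)}\le\kappa\delta^dm$ over $E$. By (G4), this proves (11) for every Borel set.

Under (L2), Hoeffding's inequality proves (11) for a fixed set with probability at least $1-e^{-2\gamma^2m}$. Below we use only $O(n^2)$ sets, none of which depends on the landmarks. A union bound therefore suffices when $m\ge C_\star\log n$.

**Step 2: proof of (a).** Let $\operatorname{cut}(u)$ be the cut time from $x$ in direction $u$, and put
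$$
E=\exp_x\{tu:0\le t\le\operatorname{cut}(u),\ \text{and }t\le4\tau\text{ or }t\ge\operatorname{cut}(u)-2\tau\}.
$$
Polar coordinates and (G4) give $\operatorname{vol}(E)\le C\tau$. If $B(z_k,\delta)\not\subseteq E$, then $z_k$ is $\tau$-regular. Apply (11).

**Step 3: proof of (b).** Fix a symmetric $S$ with $\|S\|=1$ and a number $t\in[\gamma^2,1]$. Put
$$
W=\{v\in T_xM:\|v\|\le\Lambda,\ |v^\top Sv|\le\Lambda^2t\}.
$$
On the $t$-neighborhood of $W$ we have $|v^\top Sv|\le Ct$. Integrating first along an eigenvector with eigenvalue $\pm1$ shows that this neighborhood has volume at most $C\sqrt t$. Hence $W$ is covered by $Ct^{1/2-d}$ balls of radius $t$ centered in $W$. By (G4), the $t$-neighborhood $E$ of $\exp_xW$ has volume at most $C\sqrt t$.

If $|u_k^\top Su_k|\le t$, then $z_k\in\exp_xW$, so $B(z_k,\delta)\subseteq E$. Apply (11) with $t$ ranging over powers of two and $S$ ranging over a $\gamma^2$-net. For general $S$ and $t$, round $S$ to the net and round $t+\gamma^2$ up to a power of two. If this power exceeds one, (6) is trivial.

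**Step 4: proof of (c) for close points.** Choose small basic constants $\tau,s$, with $\tau$ a power of two. Let $y=\exp_xv$ with $\|v\|=\rho(x,y)$. By (a) and (b), at least $3m/4$ landmarks are $\tau$-regular and satisfy $|\langle v,u_k\rangle|\ge s\|v\|$. By (4), there is a basic constant $r_1>0$ such that these landmarks satisfy
$$
|\rho(x,z_k)-\rho(y,z_k)|\ge s\|v\|/2\qquad\text{whenever }\|v\|\le r_1.
$$

**Step 5: proof of (c) for distant points.** Suppose $\rho(x,y)>r_1$. For $s'\le\tau$, let $E=\{z:|\rho(x,z)-\rho(y,z)|\le s'\}$.

Suppose a shortest path $\sigma$ from $x$ meets $E$ at $z=\sigma(t_1)$ and $w=\sigma(t_2)$, where $t_1\ge2\tau$ and $t_2\ge t_1+\tau$. Then $\rho(y,z)\ge\tau$ and
$$
\rho(y,z)+\rho(z,w)-\rho(y,w)\le2s'.
$$
By (G3), a shortest path from $y$ reaches $z$ with velocity within $C_\tau\sqrt{s'}$ of $\dot\sigma(t_1)$. Following both paths backward, (G4) gives $\rho(x,y)\le C_\tau\sqrt{s'}$. This is impossible if $s'$ is a small enough basic constant.

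Thus every shortest path from $x$ spends time at most $3\tau$ in $E$, so $\operatorname{vol}(E)\le C\tau$. If $|\rho(x,z_k)-\rho(y,z_k)|\le s'/2$, then $B(z_k,\delta)\subseteq E$. By (11) and the choice of $\tau$, there are at most $m/4$ such landmarks. Since $\rho(x,y)\le\Lambda$, this proves (c). ∎

## C Proof of Lemma 3

Until $A$ is chosen in Step 4, the constants in $O(\delta)$ do not depend on it.

**Step 1: proximity.** For any two rows, both entries are clean in at least $(1-2\gamma)m$ columns. Lemma 2(c) and the triangle inequality give
$$
c\rho(x_i,x_j)-2\varepsilon\le D_{ij}\le\rho(x_i,x_j)+2\varepsilon.
$$
For $A\ge1$, it follows that $\rho(x_j,x_{\pi(j)})\le CA\delta^2$. The points indexed by $\mathcal N$ are $(A\delta^2-2\varepsilon)$-separated and $CA\delta^2$-dense in $M$. The set $V_i^0$ contains all of them within $2\delta$ of $x_i$. On $V_i^0$ we have $\|p_a\|\le R$ for a basic constant $R$.

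Apply (4) and Lemma 2(a) with $\tau=\gamma$. For every $a\in V_i^0$,
$$
Z_{ak}=\langle p_a,u_k\rangle+O(\delta)\qquad\text{for all but }C\gamma m\text{ indices }k. \tag{12}
$$
Clipping cannot increase this error, because $|\langle p_a,u_k\rangle|\le R$.

**Step 2: the chosen tuple is well conditioned.** For any tuple, let $F$ have rows $p_{a_1}^\top,\dots,p_{a_d}^\top$. By (12), $\phi_k=Fu_k+O(\delta)$ for all but $C\gamma m$ indices. All $\phi_k$ are bounded, so
$$
\Big\|\frac1m\sum_k\phi_k\phi_k^\top-F\Sigma F^\top\Big\|\le C\gamma+O(\delta),\qquad
\Sigma=\frac1m\sum_ku_ku_k^\top.
$$
Genericity gives $cI\preceq\Sigma\preceq I$. By density, some tuple has $\|F-I\|\le C\eta$. The maximizing tuple therefore has $\sigma_{\min}(F)\ge c$.

**Step 3: the regressions.** Put $G=(FF^\top)^{-1}$. For all but $C\gamma m$ indices, $\phi_k^\top G\phi_k=1+O(\delta)$. If $S$ is symmetric with unit Frobenius norm, then $\|F^\top SF\|\ge c$. By (6), $|\phi_k^\top S\phi_k|\ge c$ for at least half of the indices. Thus Lemma 6 applies with a basic constant $L$, and $\widehat G=G+O(\delta)$.

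The matrix $G^{1/2}F$ is orthogonal, and we use it to identify $T_{x_i}M$ with $\mathbb R^d$. Then $\widehat u_k=u_k+O(\delta)$ for all but $C\gamma m$ indices. For small $\delta$, genericity passes to the $\widehat u_k$ with a larger basic constant. This proves (c). By (12) and Lemma 6, $q_a=p_a+O(\delta)$ for every $a\in V_i^0$.

**Step 4: choosing $A$.** Take $A$ so large that the last error is at most $\eta/10$. This proves (a). Separation in (b) follows from Step 1 and (G1). For density, let $y\in\mathbb B$. By Step 1, some $q_a$ lies within $C\eta$ of $(1-C\eta)y$, and this $q_a$ belongs to $\mathbb B$. ∎

## D Proof of Lemma 4

Write $V=V_i$ and $N=|V|$, so that $c\eta^{-d}\le N\le C\eta^{-d}$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and inner products of functions on $V$ refer to the uniform probability measure. For a vector field $w$, we write $|w|$ for the function $a\mapsto\|w_a\|$. Let
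$$
\mathcal R=\{y\mapsto\Omega y+v:\Omega^\top=-\Omega,\ v\in\mathbb R^d\}
$$
be the space of infinitesimal rigid motions. We identify its elements with their values at the $q_a$.

Define symmetric matrices
$$
K^{(k)}_{ab}=\eta\,\mathbf 1\{(a,b,k)\in\mathcal T\},\qquad K=\frac1m\sum_kK^{(k)}.
$$
By separation, a tube of radius $2C_1\eta$ around a line contains at most $C/\eta$ of the $q_b$. Hence all these matrices have row sums at most $C$.

**Step 1: the linear model.** Put $w^\star_a=p_a-q_a$. Call a triple $(a,b,k)\in\mathcal T$ *faulty* unless $Y_{ak}$ and $Y_{bk}$ are clean, $z_k$ is $\gamma$-regular at $x_i$, and $\widehat u_k$ satisfies the estimate in Lemma 3(c).

A triple that is not faulty has $\|P_{u_k}(p_a-p_b)\|=O(\delta)$. By (5) and $\varepsilon=\delta^3$,
$$
(Y_{ak}-Y_{bk})^2/\delta^2=\|p_a-p_b\|^2+O(\delta^2).
$$
Expanding the square and using $\|w^\star\|_\infty\le\eta$, we obtain
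$$
|y_{abk}-\langle w^\star_a-w^\star_b,q_{ab}\rangle|\le\nu,\qquad\nu=O(\delta^2). \tag{13}
$$

Let $h_a$ be $\eta/m$ times the number of faulty triples with first index $a$. For each point, at most $C\gamma m$ landmarks cause a fault. Each pair of a point and a landmark occurs in at most $C/\eta$ triples. Therefore
$$
\|h\|_1\le C\gamma. \tag{14}
$$

**Step 2: conditioning of $\mathcal L$.** We claim that
$$
H_a:=\sum_bK_{ab}q_{ab}q_{ab}^\top\succeq cI,\qquad
\langle w,\mathcal Lw\rangle\ge c\|w\|_2^2\quad\text{for }w\perp\mathcal R. \tag{15}
$$
We use Lemma 7 and its notation $H,\mathcal E$, with $\mu$ the empirical measure of the $\widehat u_k$.

Each point $q_a+t\widehat u_k\in\mathbb B$ is within $C_1\eta$ of some $q_b$, and then $(a,b,k)\in\mathcal T$. A given $b$ serves a set of $t$ of length at most $2C_1\eta$. Hence $H(q_a)\preceq2C_1H_a+C\eta I$, which proves the first claim.

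For the second, extend $w$ to a function $\bar w$ that is constant on the Voronoi cells of the $q_a$ in $\mathbb B$. These cells have volume between $c/N$ and $C/N$. If $y$ lies in cell $a$ and $y+t\widehat u_k$ lies in cell $b$, then $\|q_{ba}-t\widehat u_k\|\le2C_1\eta$, so $(a,b,k)\in\mathcal T$. The set of such $(y,t)$ has measure at most $C\eta/N$. Since
$$
\langle w,\mathcal Lw\rangle=\frac1{2N}\sum_{a,b}K_{ab}\langle w_a-w_b,q_{ab}\rangle^2,
$$
it follows that $\mathcal E(\bar w)\le C\langle w,\mathcal Lw\rangle+C\eta^2\|w\|_2^2$.

Let $r$ be the $L^2(\mathbb B)$ projection of $\bar w$ onto $\mathcal R$. Its coefficients are at most $C\|w\|_2$. For $w\perp\mathcal R$ we obtain
$$
\|\bar w-r\|_{L^2(\mathbb B)}\ge c\|w-r\|_2-C\eta\|w\|_2\ge(c-C\eta)\|w\|_2.
$$
Lemma 7 now proves (15). In particular, $\ker\mathcal L=\mathcal R$. The same comparison of norms shows that every $r\in\mathcal R$ has coefficients at most $C\|r\|_2$.

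**Step 3: smoothing by $K^d$.** For $\gamma\le s<1$ and every nonnegative function $g$,
$$
\|K^dg\|_\infty\le C_s\|g\|_1+Cs\|g\|_\infty. \tag{16}
$$
To prove this, write $K^d$ as the average of the products $K^{(k_1)}\cdots K^{(k_d)}$. Call a tuple degenerate if some $\widehat u_{k_j}$ is within $s$ of the span of its predecessors. By genericity, the fraction of degenerate tuples is at most $Cs$. They contribute the second term in (16).

For any other tuple, consider a path $a_0,\dots,a_d$ contributing to a given entry of the product. Its $j$th increment is within $2C_1\eta$ of $t_j\widehat u_{k_j}$ for some $t_j$. The endpoints determine all the $t_j$ up to $C_s\eta$. By separation, there are at most $C_s$ such paths. Each has weight $\eta^d\le C/N$, which gives the first term.

**Step 4: a reliable core.** Let $\beta$ be a small basic constant, to be fixed in Step 5. For nonempty $X\subseteq V$, Jensen's inequality for the spectral measure of $K$ and (16) give
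$$
\left(\frac{\langle\mathbf 1_X,K\mathbf 1_X\rangle}{|X|/N}\right)^{2d}
\le\frac{\|K^d\mathbf 1_X\|_2^2}{|X|/N}
\le C\|K^d\mathbf 1_X\|_\infty
\le C_s\frac{|X|}N+Cs. \tag{17}
$$

Start with $X_0=\{a:h_a>\beta\}$, which has at most $C\gamma N/\beta$ elements by (14). While some $a$ outside the current set $X$ has $\sum_{b\in X}K_{ab}>\beta$, add it to $X$.

If $X_0$ is empty, nothing is added. Otherwise, suppose the size reaches $2|X_0|$. By symmetry, $\sum_{a,b\in X}K_{ab}\ge\beta|X|$, so the left side of (17) is at least $\beta^{2d}$. Choose $s\le\beta$ small in terms of $\beta$, and then $\gamma$ small in terms of $s$. The right side is then smaller than $\beta^{2d}$, a contradiction.

The final set $\mathcal X$ therefore satisfies
$$
|\mathcal X|\le C\gamma N/\beta,\qquad
h_a+\sum_{b\in\mathcal X}K_{ab}\le2\beta\quad\text{for }a\notin\mathcal X. \tag{18}
$$

**Step 5: contraction on the core.** We prove by induction that there are $r^t\in\mathcal R$ with
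$$
\|w^\star_a+r^t(q_a)-w^t_a\|\le\zeta_t\qquad\text{for }a\notin\mathcal X. \tag{19}
$$
This holds at $t=0$ with $r^0=0$. Assume it at an iteration that is executed, so that $\nu\le\gamma\zeta_t$, and write $\zeta=\zeta_t$. Let $e_a$ be the vector in (19) for $a\notin\mathcal X$, and put $e_a=0$ on $\mathcal X$.

Write each clipped residual in (3) as $\langle e_a-e_b,q_{ab}\rangle+E_{abk}$. If the triple is not faulty and $a,b\notin\mathcal X$, the residual is at most $4\zeta+\nu\le5\zeta$ in absolute value. It is not clipped, so $|E_{abk}|\le\nu$ by (13). For every other triple, $|E_{abk}|\le9\zeta$. Thus
$$
g^t=\mathcal Le+f,\qquad f_a=\frac\eta m\sum_{b,k:\,(a,b,k)\in\mathcal T}E_{abk}q_{ab}.
$$
Since $E_{abk}=E_{bak}$, we have $f\perp\mathcal R$. By (14) and (18),
$$
\|f\|_\infty\le C\zeta,\qquad\|f\|_1\le C\gamma\zeta/\beta,\qquad
\max_{a\notin\mathcal X}\|f_a\|\le C\beta\zeta. \tag{20}
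$$

Let $\Pi$ be the orthogonal projection onto $\mathcal R$, and put $\Delta=\mathcal L^\dagger f$. Then
$$
w^{t+1}=w^t+e-\Pi e+\Delta. \tag{21}
$$
With $r^{t+1}=r^t-\Pi e$, it remains to show that $|\Delta|\le\zeta/2$ outside $\mathcal X$.

By (15) and (20), $\|\Delta\|_2\le C\zeta\sqrt{\gamma/\beta}$. The equation $\mathcal L\Delta=f$ reads
$$
H_a\Delta_a=f_a+\sum_bK_{ab}q_{ab}q_{ab}^\top\Delta_b,
$$
so $|\Delta|\le C|f|+CK|\Delta|$ pointwise. Iterate this inequality $d$ times and apply (16). For $\gamma$ small in terms of $s$ and $\beta$, we get
$$
|\Delta|\le C\sum_{j=0}^{d-1}K^j|f|+\beta\zeta+C\beta\|\Delta\|_\infty, \tag{22}
$$
where $C$ does not depend on $\beta$. Taking the maximum and absorbing the last term gives $\|\Delta\|_\infty\le C\zeta$.

For $g\ge0$ and $a\notin\mathcal X$, (18) gives
$$
(Kg)_a\le C\max_{b\notin\mathcal X}g_b+2\beta\|g\|_\infty.
$$
Together with (20), this shows that $K^j|f|\le C\beta\zeta$ outside $\mathcal X$ for all $j<d$. By (22), $|\Delta|\le C\beta\zeta$ there. We fix $\beta$ so that this is at most $\zeta/2$, which completes the induction.

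**Step 6: the final coordinates.** At termination, $\zeta_t=O(\delta^2)$. Each increment in (21) is at most $C\zeta_t$ at every point, so $\widehat p_a=q_a+O(\delta)$ throughout $V$. Likewise, the final $r^t(y)=\Omega y+v$ has coefficients $O(\delta)$. For $a\notin\mathcal X$, (19) gives
$$
\widehat p_a=p_a+\Omega q_a+v+O(\delta^2)=\exp(\Omega)p_a+v+O(\delta^2).
$$
Take $Q_i=\exp(\Omega)$, $o_i=-Q_i^\top v$ and $\mathcal X_i=\mathcal X$. ∎

## E Proof of Lemma 5

**Step 1: one edge.** An edge has $\rho(x_i,x_j)\le0.6\delta$. By Lemma 3, $W=V_i\cap V_j$ contains every $a\in V_i$ with $\|q^i_a\|\le1/4$. Hence $|W|\ge c\eta^{-d}$, and at most $C\gamma|W|$ of its elements lie in $\mathcal X_i\cup\mathcal X_j$.

Let $Q:T_{x_j}M\to T_{x_i}M$ be the isometry of Lemma 9. For $a\in W$,
$$
\log_{x_i}x_a-\log_{x_i}\widetilde x_j=\delta Q(p^j_a-o_j)+O(\delta^3).
$$
Outside $\mathcal X_i\cup\mathcal X_j$, Lemma 4 therefore gives
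$$
\widehat p^{\,i}_a=Q_iQQ_j^\top\widehat p^{\,j}_a+t_{ij}+O(\delta^2),\qquad
t_{ij}=\delta^{-1}Q_i\big(\log_{x_i}\widetilde x_j-\log_{x_i}\widetilde x_i\big).
$$

By separation, a slab of width $s\ge\eta$ contains at most $Cs\eta^{-d}$ of the points $q^j_a$. For a small basic constant $s$, this is less than $|W|/2$. Since $\widehat p^{\,j}_a=q^j_a+O(\delta)$, the features $(\widehat p^{\,j}_a,1)$ are bounded and have second moment matrix at least $cI$. Lemma 6 gives $\widehat t_{ij}=t_{ij}+O(\delta^2)$. The first claim follows from (G1).

**Step 2: lower bound on paths.** Choose $B$ so that every edge has length at least $\rho(\widetilde x_i,\widetilde x_j)$. By the triangle inequality, every path from $i$ to $j$ has length at least $\rho(\widetilde x_i,\widetilde x_j)=\rho(x_i,x_j)+O(\delta^2)$.

**Step 3: upper bound on paths.** Put $\ell=\rho(x_i,x_j)$. If $\ell\le\delta/4$, use the direct edge. Otherwise, divide a shortest path $\sigma$ from $x_i$ to $x_j$ into $J=\lceil4\ell/\delta\rceil$ pieces of equal length $l\in[\delta/8,\delta/4]$.

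By density, there are centers $i_0=i,i_1,\dots,i_J=j$ with $\widetilde x_{i_t}=\exp_{\sigma(tl)}v_t$ and $\|v_t\|=O(\delta^2)$. Consecutive centers are joined by an edge. Put $\lambda_t=\langle v_t,\dot\sigma(tl)\rangle$. Passing through the midpoint of a piece and applying (G2) at both of its ends gives
$$
\rho(\widetilde x_{i_t},\widetilde x_{i_{t+1}})\le l-\lambda_t+\lambda_{t+1}+O(\delta^3).
$$
The terms $\lambda_t$ telescope. The path therefore has length at most $\ell+O(\delta^2)+O(J\delta^3)=\ell+O(\delta^2)$. ∎

## F Proofs of Corollary 1 and Theorem 2

### F.1 Proof of Corollary 1

As observed in [FIL+21], $\min_i(Y_{ik}+Y_{il})$ is within $2\varepsilon$ of $\rho(z_k,z_l)$. The lower bound is the triangle inequality. For the upper bound, use a row that approximates the distance vector of $z_k$.

Keep a maximal set of landmarks for which these estimates exceed $\delta$. This set is $\delta/2$-separated and $2\delta$-dense in the given ball. By (G4), it has at least $c\delta^{-d}$ elements, and at most $C$ of them lie in any ball of radius $\delta$. Thus (L1) holds with $\kappa$ depending only on $d,\Lambda$.

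For every $x\in M$, some $x_i$ has a distance vector within $2\varepsilon$ of that of $x$. Lemma 2(c) gives $\rho(x,x_i)\le C\varepsilon\le\delta^2$. Theorem 1 now applies. ∎

### F.2 Proof of Theorem 2

Here constants depend only on $d$.

**Step 1: the metrics.** Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. For small $r$, let $\psi$ be the $1$-periodic extension of $r^2\chi(t/r)$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $g_0$ be the flat metric and put
$$
g_1=(1-\psi(p_d))^2g_0.
$$
The first two derivatives of $\psi$ are bounded uniformly in $r$, so the curvature is bounded. The diameter is bounded above and the volume below. Cheeger's lemma [Pet16] then bounds the injectivity radius below. Both metrics belong to $\mathcal M(d,\Lambda)$ for some $\Lambda=\Lambda(d)$.

Clearly $\rho_1\le\rho_0$. For $x^\star=(1/2,0,\dots,0)$, the straight segment from the origin gives
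$$
\rho_0(0,x^\star)-\rho_1(0,x^\star)\ge r^2/2. \tag{23}
$$

**Step 2: transversal distances change little.** Suppose the last coordinates of $x$ and $z$ differ modulo one by at least $s\ge\sqrt{2d}\,r$. We claim that
$$
\rho_0(x,z)-\rho_1(x,z)\le Cr^3/s. \tag{24}
$$
Lift a $g_1$-shortest path to $\mathbb R^d$. Its displacement is $\ell u$, where $\|u\|=1$ and $\rho_0(x,z)\le\ell\le\sqrt d$. Reversing the path if necessary, we may assume $u_d\ge s/\sqrt d$. Let $I=\mathbb Z+[-r,r]$ and
$$
\Phi(p)=\langle u,p\rangle-\frac{2r^2}{u_d}\int_0^{p_d}\mathbf 1_I(t)\,dt.
$$
Where $p_d\notin I$, the Euclidean gradient of $\Phi$ has norm one. Where $p_d$ is interior to $I$, its squared norm is
$$
1-4r^2+4r^4/u_d^2\le1-2r^2\le(1-\psi)^2.
$$
Hence $\Phi$ is $1$-Lipschitz for $g_1$. Its increment along the lifted path is at least $\ell-Cr^3/s$, which proves (24).

**Step 3: proof of (a).** Let $U$ be the ball of radius $1/8$ centered at $(0,\dots,0,1/2)$. Consider a $g_1$-shortest path from $z\in U$ to any $x$. If it avoids the slab $\{p_d\in I\}$, then $\rho_1(z,x)=\rho_0(z,x)$. Otherwise let $y$ be its last point in the slab. By (24) with $s=1/4$,
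$$
\rho_1(z,x)\ge\rho_1(z,y)+\rho_0(y,x)\ge\rho_0(z,x)-Cr^3.
$$
Choose $r^3=\varepsilon/C$ and use (23).

**Step 4: proof of (b).** Take $s=\alpha/4$ and $r^3=\alpha\varepsilon/(4C)$. The assumption $\varepsilon\le c\alpha^2$ ensures that $s\ge\sqrt{2d}\,r$. Use a grid of spacing $1/J$, where $J\ge2/\alpha$ is even.

By (24), the two distances can differ by more than $\varepsilon$ only if the last coordinates are within $s$ of each other. This affects a fraction at most $2s+1/J\le\alpha$ of each row. The grid contains $0$ and $x^\star$, so (23) completes the proof. Sufficiently fine grids also satisfy (L1) for both metrics, with $\kappa=\kappa(d)$. ∎

## G Technical lemmas

### G.1 Clipped regression

The next lemma is the linear regression form of the thresholding induction in [CLY21, DTMC22].

**Lemma 6.** Let $L\ge1$. Suppose that $\|\phi_k\|\le L$, that the average of $\phi_k\phi_k^\top$ is at least $L^{-1}I$, and that $\|\theta_\star\|\le L$. Suppose $|y_k-\langle\phi_k,\theta_\star\rangle|\le\nu$ for all but a fraction $1/(12L^3)$ of the indices. Then the output of (2) is within $4L^2\nu$ of $\theta_\star$.

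*Proof.* We show that $\|\theta_t-\theta_\star\|\le\zeta_t$, which holds at $t=0$. Assume it at a step with $\zeta_t\ge4L^2\nu$. Write each clipped residual as $\langle\phi_k,\theta_\star-\theta_t\rangle+E_k$. Accurate responses are not clipped and have $|E_k|\le\nu$. All others have $|E_k|\le3L\zeta_t$. Hence
$$
\|\theta_{t+1}-\theta_\star\|\le L^2\Big(\nu+\frac{3L\zeta_t}{12L^3}\Big)\le\frac{\zeta_t}2.\qquad∎
$$

### G.2 A Korn inequality for generic directions

For a probability measure $\mu$ on the unit sphere, a point $y\in\mathbb B$ and $w\in L^2(\mathbb B;\mathbb R^d)$, put
$$
H(y)=\int\!\!\int_{y+tu\in\mathbb B}t^2uu^\top\,dt\,\mu(du),\qquad
\mathcal E(w)=\int\!\!\iint_{y,\,y+tu\in\mathbb B}t^2\langle w(y+tu)-w(y),u\rangle^2\,dy\,dt\,\mu(du).
$$

**Lemma 7.** For all $d,C_0$ there are $c,\gamma_0>0$ such that every $(C_0,\gamma_0)$-generic measure satisfies
$$
H(y)\succeq cI\quad\text{on }\mathbb B,\qquad
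\mathcal E(w)\ge c\inf_{r\in\mathcal R}\|w-r\|_{L^2(\mathbb B)}^2.
$$

*Proof.* **Step 1: the bound on $H$.** Write $y=\|y\|e'$ with $e'$ a unit vector. The chord through $y$ in direction $u$ has length
$$
2\big(1-\|y\|^2+\langle y,u\rangle^2\big)^{1/2}\ge2|\langle e',u\rangle|.
$$
Let $e$ be a unit vector. For small $s$ and $\gamma_0$, a set of directions of measure at least $1/2$ satisfies both $|\langle e,u\rangle|\ge s$ and $|\langle e',u\rangle|\ge s$. Hence $e^\top H(y)e\ge s^5/3$.

**Step 2: weak limits.** Suppose the second claim fails. Then there are $(C_0,\gamma_j)$-generic measures $\mu_j$ with $\gamma_j\to0$, and fields $w_j\perp\mathcal R$ of unit norm, whose energies $\mathcal E_j(w_j)$ tend to zero. Pass to a subsequence converging weakly to $w$.

Let $\varphi$ be smooth with compact support in the interior of $\mathbb B$. Let $S_j$ be the symmetric part of $\int w_j\nabla\varphi^\top$, so that
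$$
u^\top S_ju=\int\langle w_j,u\rangle\,\partial_u\varphi.
$$
On a chord $I$ parallel to $u$, put $f=\langle w_j,u\rangle$ and $g=\partial_u\varphi$. Since $\int_Ig=0$,
$$
\int_Ifg=\frac1{2|I|}\iint_{I\times I}(f(t)-f(t'))(g(t)-g(t'))\,dt\,dt'.
$$
Chords meeting the support of $\varphi$ have length at least $c_\varphi$, and $|g(t)-g(t')|\le C_\varphi|t-t'|$. Integrating over chords and applying Cauchy–Schwarz gives
$$
\int(u^\top S_ju)^2\,\mu_j(du)\le C_\varphi\,\mathcal E_j(w_j).
$$
By (6), the left side is at least $c\|S_j\|^2$ for large $j$. Thus $S_j\to0$ for every $\varphi$, and the symmetric gradient of $w$ vanishes as a distribution. Every second derivative of $w$ is a linear combination of derivatives of its symmetric gradient. Hence $w$ is affine and belongs to $\mathcal R$. Since $w\perp\mathcal R$, we have $w=0$.

**Step 3: the contradiction.** Extend $w_j$ by zero. Expanding the square and applying Plancherel's theorem, with the unitary Fourier transform, gives
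$$
\tfrac12\mathcal E_j(w_j)=\int_{\mathbb B}w_j^\top H_jw_j
-\iint|\langle\widehat w_j(\xi),u\rangle|^2\,\Psi(\langle\xi,u\rangle)\,\mu_j(du)\,d\xi,
$$
where $\Psi(s)=\int_{-2}^2t^2\cos(ts)\,dt$ satisfies $|\Psi(s)|\le C/(1+|s|)$. The first term is at least $c$ by Step 1.

Fix $T\ge1$. The transforms $\widehat w_j$ are uniformly bounded and tend to zero pointwise. The contribution of $\|\xi\|\le T$ to the second term therefore tends to zero. For $\|\xi\|>T$, split according to whether $|\langle\xi,u\rangle|\le T^{-1/2}\|\xi\|$. Genericity gives
$$
\int|\Psi(\langle\xi,u\rangle)|\,\mu_j(du)\le C(T^{-1/2}+\gamma_j).
$$
Letting $j\to\infty$ and then $T\to\infty$ shows that the second term tends to zero. This contradicts $\mathcal E_j(w_j)\to0$. ∎

### G.3 Local comparison

**Lemma 8.** Let $\tau\le r_0/2$. Suppose every point on a shortest path from $p$ to $p'$ has distance in $[\tau/2,2\tau]$ from both $\bar x$ and $\bar y$. Then
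$$
|\rho(p,\bar x)-\rho(p,\bar y)-\rho(p',\bar x)+\rho(p',\bar y)|\le\frac8\tau\,\rho(p,p')\,\rho(\bar x,\bar y).
$$

*Proof.* At a point $q$ of the path, the gradient of $\rho(\cdot,\bar x)$ is $-\log_q\bar x/\|\log_q\bar x\|$, and similarly for $\bar y$. By (G1), $\|\log_q\bar x-\log_q\bar y\|\le2\rho(\bar x,\bar y)$. The two gradients therefore differ by at most $8\rho(\bar x,\bar y)/\tau$. Integrate along the path. ∎

**Lemma 9.** If $\rho(x,y)\le2\delta$, there is a linear isometry $Q:T_xM\to T_yM$ with
$$
\|\log_y\exp_xv-Q(v-\log_xy)\|\le C\delta^3\qquad\text{for }\|v\|\le3\delta.
$$

*Proof.* Put $f(v)=\log_y\exp_xv-\log_yx$. Applying (G1) at $x$ and at $y$ and polarizing gives
$$
|\langle f(v),f(v')\rangle-\langle v,v'\rangle|\le C\delta^4.
$$
Let $F$ have columns $f(\delta e_j)/\delta$, where $(e_j)$ is an orthonormal basis of $T_xM$. Then $\|F^\top F-I\|\le C\delta^2$ and $\|F^\top f(v)-v\|\le C\delta^3$. The orthogonal polar factor $Q$ of $F$ therefore satisfies $\|f(v)-Qv\|\le C\delta^3$. Subtract this estimate at $v=\log_xy$. ∎
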